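# Holonomy of α-Connections in Finite Exponential and Mixture Families

Claude

*Autonomous unpublished manuscript*

**Summary.** Exponential families and mixture families are flat for $\alpha=\pm1$. We determine the holonomy groups of all their other α-connections when the sample space is finite. Such a family is a product of indecomposable families, of dimensions $n_1,\dots,n_k$ say. For an exponential family the factors are the independent components of the sufficient statistic. We prove that, at almost every point, the curvature operators of the Fisher metric generate the whole Lie algebra $\bigoplus\mathfrak{so}(n_i)$. It follows that the holonomy group is $\prod SO(n_i)$ for $\alpha=0$ and $\prod SL(n_i,\mathbb R)$ for every $\alpha\neq0,\pm1$. The factors can be read off from the metric and the skewness tensor at one generic point. An indecomposable finite exponential family of dimension at least two is determined, up to sample size, by the germ of a single α-connection with $\alpha\ne0,\pm1$. These statements can fail on a countably infinite sample space.

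*Mathematics subject classification.* Primary 53B12, 53C29; Secondary 62B11, 62H17.

*Key words and phrases.* α-connection, holonomy group, Fisher metric, exponential family, mixture family, independence, log-linear model.

## 1. Introduction

The geometry of a statistical model is useful to the extent that its invariants have statistical meaning. One of the basic invariants of a connection is its holonomy group, the group of parallel displacements around loops. It determines the parallel tensors, and it tells whether a Riemannian manifold is locally a product. Independent experiments with separate parameters give a product. The present paper asks whether anything else can make the holonomy group small.

Nagaoka and Amari [11] showed that the α- and $-\alpha$-parallel displacements are dual to each other. They singled out exponential and mixture families as α-families which are themselves flat, so that for these the holonomy is trivial when $\alpha=\pm1$. Less is known for other α. Li, Sun, Tao and Jiu [9] studied the Riemannian holonomy of normal families. They also used Berger's list to restrict the holonomy of an exponential family, assuming that its metric is irreducible and not symmetric. Bauer, Le Brigant and Maor [2] studied when an α-connection is metric, in particular for two-parameter exponential families. Coatanhay and Drémeau [4] computed the holonomy of the α-connections of a particular two-dimensional model.

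Finiteness of the sample space puts no restriction on the skewness tensor at one prescribed point (Cortés Oyarce and Petrache [5], Lemma 4.3). We show that it has a strong effect at a generic point. If a finite exponential or mixture family is not a product, its curvature operators generate all infinitesimal rotations of almost every tangent space (Theorem 1). This determines the holonomy group for every α, with no assumption on the curvature or on the arrangement and weights of the sample points (Theorem 2). In particular, for finite exponential families, the Fisher metric is reducible exactly when the sufficient statistic splits into independent parts. We then show that this splitting can be detected from second and third cumulants at one generic parameter (Theorem 3). Finally, for $\alpha\neq0,\pm1$, one α-connection determines the potential of an indecomposable finite family of dimension at least two, up to scale and affine changes (Theorem 4).

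The proof is an induction over the facets of the polytope of expectations. If the curvature generates too little, the lowest interaction term of the potential at a facet satisfies a linear differential equation. Positivity of probabilities forces this term to disappear.

The families carried by faces are classical (Barndorff-Nielsen [1]; see Matúš [10] for asymptotics at the boundary). The algebra generated by the curvature at one point was used by Simons [14] and Szabó [15]. For independent subspaces and their uniqueness see Cardoso [3] and Gutch and Theis [7]. The use of derivatives of the cumulant function away from the origin for finding independent components is found in Yeredor [17]. We refer to [8] for holonomy and to [13] for Hessian metrics.

## 2. Differential Geometry of Finite Families

### 2.1. Exponential and mixture families

Let $A\subset\mathbb R^n$ be a finite set lying in no affine hyperplane, and let $\mu_a>0$ for $a\in A$. A *finite exponential family* is

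$$p(a,\theta)=\frac{\mu_ae^{a\cdot\theta}}{L(\theta)},\qquad L(\theta)=\sum_{a\in A}\mu_ae^{a\cdot\theta},\qquad\theta\in\mathbb R^n. \tag{2.1}$$

Every exponential family on a finite sample space takes this form on passing to its sufficient statistic. We put $\psi=\log L$ and let Ω be the convex hull of $A$.

A *finite mixture family* is $p(a,\eta)=\ell_a(\eta)$, where the $\ell_a$ are finitely many affine functions on $\mathbb R^n$ with constant sum. Their differentials are assumed to span, and the set where all $\ell_a>0$ is assumed nonempty. Its closure Ω is a polytope. We allow any positive total mass, since this only rescales the metric. We put

$$\varphi(\eta)=\sum_a\ell_a\log\ell_a,\qquad\theta=d\varphi(\eta),\qquad\psi(\theta)=\theta\cdot\eta-\varphi(\eta). \tag{2.2}$$

A *finite family* means a family of either kind. In both cases ψ is analytic on $\mathbb R^n$, and $\theta\mapsto\eta=d\psi$ is a diffeomorphism onto the interior of Ω ([1]; [12], Theorem 26.5). The coordinates θ are 1-affine and the coordinates η are $-1$-affine [11].

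### 2.2. α-connections and the curvature algebra

Let $D$ denote ordinary differentiation in θ. The Fisher metric is $g=\langle\ ,\ \rangle=D^2\psi$ and the skewness tensor is $C=D^3\psi$. Define $K_XY=K(X,Y)$ by $\langle K(X,Y),Z\rangle=C(X,Y,Z)$. The α-connection is

$$\nabla^\alpha_XY=D_XY+\frac{1-\alpha}2K(X,Y),\qquad\text{so that}\qquad\nabla^\alpha g=\alpha C. \tag{2.3}$$

For constant vectors, $K_X=g^{-1}D_Xg$ gives $D_XK_Y-D_YK_X=-[K_X,K_Y]$. Hence the α-curvature is

$$R^\alpha=(1-\alpha^2)R,\qquad R(X,Y)=-\tfrac14[K_X,K_Y], \tag{2.4}$$

where $R$ is the Riemannian curvature. Equivalently,

$$4\langle R(X,Y)V,W\rangle=\langle K(X,V),K(Y,W)\rangle-\langle K(X,W),K(Y,V)\rangle. \tag{2.5}$$

The *curvature algebra* $\mathfrak k(\theta)\subset\mathfrak{so}(T_\theta)$ is the Lie algebra generated by the operators $R(X,Y)$ at the single point θ.

The zero set of a nonzero real analytic function on a Euclidean space is null. Iterated brackets of the $R(X,Y)$ are analytic in θ. Therefore, if $\mathfrak k(\theta)=\mathfrak{so}(T_\theta)$ at one point, this holds at almost every point.

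### 2.3. Products

A family is a *product* $P'\times P''$ if, in suitable linear coordinates $\theta=(\theta',\theta'')$,

$$\psi(\theta)=\psi'(\theta')+\psi''(\theta'').$$

It is *indecomposable* if it is not a product of two factors of positive dimension.

For an exponential family, this says that the corresponding parts $a',a''$ of the sufficient statistic are independent. The factors are their marginal families.

For a mixture family, it says that $\varphi=\varphi'(\eta')+\varphi''(\eta'')$. If $X$ is an $\eta'$-direction and $Y$ an $\eta''$-direction, then

$$0=\partial_X^2\partial_Y^2\varphi=2\sum_a\ell_a^{-3}\,d\ell_a(X)^2\,d\ell_a(Y)^2 .$$

Thus each $\ell_a$ depends only on $\eta'$ or only on $\eta''$. The sample space falls into two parts of fixed mass, each with its own parameter.

In both cases the factors are finite families of the same kind. Hence every finite family can be written as

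$$P=P_1\times\dots\times P_k,\qquad P_i\text{ indecomposable},\quad\dim P_i=n_i. \tag{2.6}$$

We write $T_i$ for the tangent space of $P_i$. The metric, the connections and the curvature algebra of $P$ are the direct sums of those of the factors.

## 3. Geometry near a Facet

### 3.1. Expansion of the potential

**Lemma 1.** *For each facet of Ω there are linear coordinates $\theta=(y,t)\in\mathbb R^{n-1}\times\mathbb R$ in which, up to an affine function,*

$$\psi=\psi_0(y)+e^{t+\chi(y)}+\sum_{h>1}e^{ht}U_h(y). \tag{3.1}$$

*Here $\psi_0$ is the potential of a finite family $P_0$ of the same kind, the coefficients are analytic, and only finitely many exponents $h$ lie below any bound. The series converges with all derivatives, locally uniformly in $y$, for $t$ sufficiently negative.*

*Proof.* In the exponential case, translate $A$ and choose coordinates so that the last coordinate of $a$ is its height above the facet. Normalize the least positive height to be 1. Then

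$$L=L_0(y)+e^tL_1(y)+\sum_{h>1}e^{ht}L_h(y),$$

where each $L_h$ is a finite exponential sum with nonnegative coefficients, and $L_h=0$ if $h$ is not a height. Expanding the logarithm gives (3.1), with $\psi_0=\log L_0$. Exponentiating again gives

$$e^\chi=\frac{L_1}{L_0},\qquad\frac{L_h}{L_0}=U_h+\bigl(\text{a polynomial in }e^\chi\text{ and the }U_{h'},\ h'<h\bigr). \tag{3.2}$$

In the mixture case, take affine coordinates $\eta=(m,r)$, where $r$ is the total mass of the atoms which vanish on the facet. The other atoms have $\ell_a=\ell_a^0(m)+b_ar$. Then

$$\varphi=r\log r+G_0(m)+rG_1(m)+r^2G_2(m)+\cdots,$$

$$G_0=\sum\ell^0_a\log\ell^0_a,\qquad G_1=\sum b_a\log\ell_a^0+\text{const},\qquad G_2=\frac12\sum\frac{b_a^2}{\ell_a^0}. \tag{3.3}$$

This boundary form is familiar from toric geometry [6]. The dual coordinates satisfy

$$y=dG_0+r\,dG_1+O(r^2),\qquad e^t=r\exp\{1+G_1+2rG_2+O(r^2)\}. \tag{3.4}$$

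The map $(m,r)\mapsto(y,e^t)$ is analytic and locally invertible at $r=0$, for $m$ in the relative interior of the facet. The function $\psi=y\cdot m+tr-\varphi$ is analytic there, because the terms $r\log r$ cancel. So ψ is a convergent power series in $e^t$, whose constant term is the Legendre transform of $G_0$. Since $\partial_t\psi=r$, we get (3.1) with integer exponents and

$$\chi=-1-G_1, \tag{3.5}$$

where $G_1$ is evaluated at $m=d\psi_0(y)$. ∎

We put

$$s=t+\chi(y),\qquad T=\partial_t,\qquad\nu=e^{-s/2}T,\qquad\hat Y=Y-d\chi(Y)\,T$$

for a $y$-direction $Y$. Thus $T$ and the $\hat Y$ are the coordinate directions of $(y,s)$.

We are free to replace $t$ by $t+c\cdot y$ with $c$ constant; in the mixture case this replaces $m$ by $m-rc$. We call this a *shear*. It subtracts $c\cdot y$ from χ, and leaves $y,s,T,\nu$ and $\hat Y$ unchanged.

### 3.2. Curvature near a facet

Objects belonging to $P_0$ carry the subscript 0. For a function $U(y)$ and a number γ, put

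$$E_\gamma U(X,V)=D^2U(X,V)+\gamma\,dU(K_0(X,V)),$$

$$BU(X,Y,V)=D^2U(Y,K_0(X,V))-D^2U(X,K_0(Y,V)).$$

All limits below are taken as $t\to-\infty$ with $y$ fixed.

**Lemma 2.** *In the frame $(\nu,\hat Y)$ the metric tends to $1\oplus g_0$. In the coordinates θ the tensor $K$ is bounded, and*

$$K(T,T)\to T,\qquad K(T,\hat X)\to0,\qquad K(\hat X,\hat Y)\to\widehat{K_0(X,Y)}+D^2\chi(X,Y)\,T. \tag{3.6}$$

*The curvature satisfies*

$$\begin{aligned}
\langle R(\hat X,\hat Y)\hat V,\hat W\rangle&=g_0(R_0(X,Y)V,W)+O(e^s),\\
4\langle R(\hat X,\hat Y)\hat V,T\rangle&=e^s\{B\chi(X,Y,V)+o(1)\},\\
4\langle R(\hat X,T)\hat V,T\rangle&=e^s\{E_0\chi(X,V)+o(1)\}.
\end{aligned} \tag{3.7}$$

*Proof.* We have $ds(T)=1$, $ds(\hat X)=0$ and $D^2s=D^2\chi$. Differentiating (3.1) gives

$$g(T,T)=e^s(1+o(1)),\qquad g(T,\hat X)=o(e^s),\qquad g(\hat X,\hat Y)=g_0(X,Y)+O(e^s),$$

$$C(T,T,T)=e^s(1+o(1)),\qquad C(T,T,\hat X)=o(e^s),$$

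$$C(T,\hat X,\hat Y)=e^s\{D^2\chi(X,Y)+o(1)\},\qquad C(\hat X,\hat Y,\hat V)=C_0(X,Y,V)+O(e^s).$$

Write the linear equations $gK=C$ in the frame $(T,\hat Y)$, and divide the row belonging to $T$ by $e^s$. The coefficient matrix then tends to $1\oplus g_0$. This proves (3.6). The remaining rows show that the $y$-component of $K(\hat X,\hat Y)$ is $K_0(X,Y)+O(e^s)$.

Now use (2.5). The first line of (3.7) is immediate. The other two follow on writing $\langle K(T,Z),Z'\rangle=C(T,Z,Z')$ and inserting (3.6). ∎

When the leading terms in (3.7) vanish, the same expressions appear at a higher order.

**Lemma 3.** *Let $P_0=Q\times Q'$ with coordinates $y=(x,w)$, where $Q'$ may be a point. Suppose that χ does not depend on $x$, and let $h>1$ be the least exponent for which $U_h$ depends on $x$. Let $X,V$ be tangent to $Q$.*

*1) We have $\langle R(X,T)Z,W\rangle=O(e^{ht})$ for all constant vectors $Z,W$, and*

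$$4\langle R(X,T)V,T\rangle=he^{ht}\{E_{h-1}U_h(X,V)+o(1)\}.$$

*2) If $X,Y$ are tangent to two different factors of a product decomposition of $Q$, then $\langle R(X,Y)Z,W\rangle=O(e^{ht})$ for all constant $Z,W$, and*

$$4\langle R(X,Y)V,T\rangle=he^{ht}\{BU_h(X,Y,V)+o(1)\}.$$

*Proof.* Let $u$ be the sum of the terms of (3.1) with exponents at least $h$. Then $\psi-u=\psi'(x')+\psi''(x'')$. Here $x'$ stands for $x$ in case 1), and for the coordinates of the factor containing $X$ in case 2), while $x''$ stands for all other coordinates.

Let $K'$ be the tensor $K$ of $\psi'$, extended by zero on the $x''$-directions. By definition, for all $Z,Z'$,

$$\langle K(X,Z)-K'(X,Z),Z'\rangle=D^3u(X,Z,Z')-D^2u(K'(X,Z),Z').$$

Take $Z'=K(Y,W)$, where $Y$ is any $x''$-direction. Mixed third derivatives of $\psi-u$ vanish, so we obtain the exact identity

$$\begin{aligned}\langle K(X,Z),K(Y,W)\rangle={}&D^3u(Y,W,K'(X,Z))+D^3u(X,Z,K(Y,W))\\&-D^2u(K'(X,Z),K(Y,W)).\end{aligned} \tag{3.8}$$

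As $K$ is bounded, this and (2.5) give both $O(e^{ht})$ estimates.

Vectors tangent to $Q$ are unchanged by the hat and are annihilated by $D^2\chi$. Put $U=U_h$. By (3.6) and (3.8), up to $o(e^{ht})$,

$$\langle K(X,V),K(T,T)\rangle=e^{ht}\{(h^2-h)\,dU(K_0(X,V))+hD^2U(X,V)\},$$

$$\langle K(X,T),K(T,V)\rangle=0.$$

This proves 1). In case 2), to the same order,

$$\langle K(X,V),K(Y,T)\rangle=he^{ht}D^2U(Y,K_0(X,V)),$$

$$\langle K(X,T),K(Y,V)\rangle=he^{ht}D^2U(X,K_0(Y,V)).$$

Their difference gives 2). ∎

### 3.3. Two lemmas on the interaction equation

Call a function on a finite family *admissible* if it has the following form.

- For an exponential family it is $W/L$, where $W$ is a finite exponential sum with real exponents and nonnegative coefficients.
- For a mixture family it is $\sum c_a/\ell_a$, with all $c_a\ge0$.

**Lemma 4.** *Let $U$ be admissible on a finite family, and let $\gamma>0$. If*

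$$D^2U+\gamma\,dU\circ K=0, \tag{3.9}$$

*then $U$ is constant.*

*Proof.* We use induction on the dimension, the case of dimension zero being trivial. Assume $U\not\equiv0$. At each facet, $U$ has a convergent expansion in increasing real powers of $e^t$.

Consider any solution of (3.9) with such an expansion, and let $e^{\lambda t}f(y)$, $f\not\equiv0$, be its leading term. Evaluate (3.9) on $(T,T)$ and on $(T,\hat Y)$. By (3.6),

$$\lambda(\lambda+\gamma)=0,\qquad\lambda\,\hat Y(e^{\lambda t}f)=0. \tag{3.10}$$

Thus either $\lambda=0$, or the leading term is $ce^{-\gamma s}$ with $c$ constant.

Suppose that $U$ has $\lambda=0$ at some facet. Then $f$ is admissible on $P_0$. Evaluating (3.9) on $(\hat X,\hat Y)$ and passing to the limit gives $E_\gamma f=0$. By induction $f$ is constant. The solution $U-f$ has only positive exponents, so it vanishes by (3.10) and analyticity.

Otherwise, at every facet the leading term of $U$ is $ce^{-\gamma s}$ with $c>0$. We claim that $U\to\infty$ whenever η approaches the closed facet. In the mixture case $U$ contains a positive multiple of $1/r$, and the claim is clear. In the exponential case the terms of $W$ of lowest order in $e^t$ add up to $cL_0e^{-\gamma s}$. All other terms are nonnegative. Hence, on the whole of $\mathbb R^n$,

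$$U\ge c\,\pi_0^{1+\gamma}\pi_1^{-\gamma},\qquad\pi_0=L_0/L,\quad\pi_1=e^tL_1/L.$$

As η approaches the facet, the expected height tends to zero. So $\pi_0\to1$ and $\pi_1\to0$, which proves the claim.

Therefore $U$ attains a minimum, where $dU=0$. Along each line through that point, (3.9) is a homogeneous linear differential equation for $dU$. Hence $dU\equiv0$. ∎

A one-dimensional factor with coordinate $x_i$ and metric $g_i(x_i)\,dx_i^2$ has

$$K(\partial_i,\partial_i)=\tau_i\partial_i,\qquad\tau_i=g_i'/g_i.$$

By Lemma 1, $g_i$ tends to zero at both ends of the line. So $\tau_i$ has a zero but does not vanish identically.

**Lemma 5.** *Let $P_0=Q\times Q'$, where $Q$ is a product of one-dimensional families with coordinates $x_i$. Let $U(y)$ be analytic and let γ be real. Suppose that, for each $y$ in a set which is not null, there is a vector $\xi=\sum\xi^i\partial_i$ with all $\xi^i\ne0$ such that*

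$$E_\gamma U(\partial_i,\xi)=0\quad\text{for all }i,\qquad BU(\partial_i,\partial_j,\xi)=0\quad\text{for }i\ne j.$$

*Then $E_\gamma U$ vanishes identically on pairs of vectors tangent to $Q$.*

*Proof.* In this proof, subscripts on $U$ denote derivatives in the $x_i$. The second condition reads

$$U_{ij}\,(\tau_i\xi^i-\tau_j\xi^j)=0.$$

Join $i\neq j$ by an edge when $U_{ij}\not\equiv0$. Suppose that this graph has a component $J$ with more than one vertex. After discarding a null set of $y$, the numbers $\tau_i\xi^i$, $i\in J$, are equal and nonzero. Put $Z=\sum_{j\in J}\tau_j^{-1}\partial_j$. The first condition becomes

$$Z(U_i)=-\gamma U_i,\qquad i\in J. \tag{3.11}$$

After clearing denominators this is an analytic identity. It therefore holds wherever all $\tau_j\neq0$.

Each $\tau_j^{-1}\partial_j$ commutes with $Z$. So both $U_{ij}/\tau_j$ and $U_{ij}/\tau_i$ satisfy $Zf=-\gamma f$. For an edge $ij$ we conclude that $Z(\tau_i/\tau_j)=0$ on an open set, that is,

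$$(1/\tau_i)'(x_i)=(1/\tau_j)'(x_j).$$

Both sides must be constant. By analyticity, $(c_1x_i+c_2)\tau_i=1$ on the whole line. This is impossible, since $\tau_i$ has a zero.

Hence the graph has no edges, and $E_\gamma U$ is diagonal on $Q$. The first condition now gives $E_\gamma U(\partial_i,\partial_i)=0$ on a set which is not null, and so everywhere. ∎

## 4. Curvature Algebras and Holonomy Groups

### 4.1. The curvature algebra

**Theorem 1.** *Let $P$ be a finite exponential or mixture family, decomposed as in (2.6). Then, for almost every θ,*

$$\mathfrak k(\theta)=\mathfrak{so}(T_1)\oplus\dots\oplus\mathfrak{so}(T_k).$$

*Proof.* We use induction on $n=\dim P$. The case $n=1$ is trivial, and a nontrivial product is covered by the induction hypothesis. By Section 2.2, it remains to prove the following: if $n\ge2$ and $\mathfrak k(\theta)\ne\mathfrak{so}(T_\theta)$ for every θ, then $P$ is decomposable. Fix any facet.

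*Step 1. The limiting algebra.* Fix $y$, and write operators in the frame $(\nu,\hat Y)$. By compactness of Grassmannians, there is a sequence $t_j\to-\infty$ along which $\mathfrak k(y,t_j)$ has constant dimension and converges. The limit $\mathfrak k_\infty(y)$ is a proper Lie subalgebra of $\mathfrak{so}(\mathbb R\nu\oplus T_yP_0)$. By (3.7), $R(\hat X,\hat Y)$ tends to $R_0(X,Y)$, extended by zero on ν. Hence $\mathfrak k_\infty(y)\supset\mathfrak k_0(y)$.

Let $\nu\wedge Y$ be the operator taking ν to $Y$, and $V\in T_yP_0$ to $-g_0(Y,V)\nu$. Put

$$N(y)=\{Y\in T_yP_0:\nu\wedge Y\in\mathfrak k_\infty(y)\}^\perp.$$

The operators $\nu\wedge Y$ together generate the whole orthogonal algebra, so $N(y)\ne0$. Since $[\rho,\nu\wedge Y]=\nu\wedge\rho Y$ for $\rho\in\mathfrak k_0(y)$, the space $N(y)$ is invariant under $\mathfrak k_0(y)$.

*Step 2. Choice of a factor.* Decompose $P_0$ into indecomposable factors. By induction, for almost every $y$ the algebra $\mathfrak k_0(y)$ is the sum of their orthogonal algebras. For such $y$, the space $N(y)$ either contains the tangent space of a factor of dimension at least two, or lies in the sum of the one-dimensional factors. In the latter case, choose a nonzero $\xi\in N(y)$ and note which of its components are nonzero.

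There are only finitely many possibilities, so one of them occurs for all $y$ in a set $\mathcal Y$ which is not null. We thus obtain $P_0=Q\times Q'$, $y=(x,w)$, with $\dim Q\ge1$ and one of the following properties.

(a) For $y\in\mathcal Y$, the space $N(y)$ contains all vectors tangent to $Q$.

(b) $Q$ is a product of one-dimensional families, and for $y\in\mathcal Y$ the space $N(y)$ contains a vector ξ tangent to $Q$ with no zero component.

*Step 3. The interaction equation.* We treat two situations together. In the first, $h=1$ and $U=\chi$. In the second, χ does not depend on $x$, the exponent $h>1$ is as in Lemma 3, and $U=U_h$. We claim that in either situation

$$E_{h-1}U(X,V)=0\quad\text{for all }y\text{ and all }X,V\text{ tangent to }Q. \tag{4.1}$$

Consider the following elements ρ of $\mathfrak k(y,t)$:

$$e^{(1-h)s}R(\hat X,\nu),\qquad e^{(1/2-h)s}R(\hat X,\hat Y).$$

Here $X$ is tangent to $Q$. The second element is used only in case (b), with $X=\partial_i$, $Y=\partial_j$ and $i\ne j$, so that $R_0(X,Y)=0$. For all $V,W\in T_yP_0$,

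$$\langle\rho\hat V,\hat W\rangle=O(e^{s/2}),\qquad\langle\rho\hat V,\nu\rangle=O(1).$$

For $h=1$ this follows from (3.7) and the pair symmetry of $R$. For $h>1$ it follows from Lemma 3.

Along a subsequence of the $t_j$, each ρ therefore converges to an element of $\mathfrak k_\infty(y)$ of the form $\nu\wedge Z$. So $\langle\rho\hat\xi,\nu\rangle\to0$ along this subsequence for every $\xi\in N(y)$. If ξ is tangent to $Q$, Lemmas 2 and 3 identify the two limits as positive multiples of

$$E_{h-1}U(X,\xi)\qquad\text{and}\qquad BU(X,Y,\xi).$$

Both expressions thus vanish. In case (a), this gives (4.1) on $\mathcal Y$, and then everywhere by analyticity. In case (b), it gives (4.1) by Lemma 5.

*Step 4. Removal of the first term.* Taking $h=1$ in (4.1), we find $\chi=c(w)\cdot x+\tilde\chi(w)$. We show that $c(w)$ is constant.

In the exponential case, $L_1=e^\chi L_0$ shows that $c(w)$ is a difference of an $x$-exponent of $L_1$ and an $x$-exponent of $L_0$. Being continuous with finitely many values, it is constant. In the mixture case, each $\ell_a^0$ depends on only one of $Q,Q'$. By (3.3) and (3.5), χ is then a function of $x$ plus a function of $w$, and again $c(w)$ is constant.

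After a shear, which does not affect Steps 1 and 2, χ is independent of $x$.

*Step 5. The exponential case.* Suppose that some $U_h$ depends on $x$, and take the least such $h$. By (3.2),

$$U_h=L_h/L_0+(\text{a function of }w).$$

For fixed $w$, the function $L_h/L_0$ is admissible on $Q$. By (4.1) and Lemma 4 with $\gamma=h-1$, it is independent of $x$. This is a contradiction.

So in (3.1) only $\psi_0$ involves $x$. It follows that ψ is a function of $x$ plus a function of $(w,t)$, first on an open set and then everywhere by analyticity. Hence $P$ is decomposable.

*Step 6. The mixture case.* Write $m=(m',m'')$ dually to $y=(x,w)$. By Step 4, $G_1$ depends only on $m''$. The first equation of (3.4) then gives

$$m''=m_0''(w)+r\,m_1''(w)+O(r^2).$$

Insert this in the second equation, and compare with $r=\partial_t\psi=e^s+2e^{2t}U_2+\cdots$. The result is

$$U_2=-e^{2\chi(w)}G_2+(\text{a function of }w).$$

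Let $I$ be the set of atoms for which $\ell_a^0$ is a nonconstant function of $m'$. The part of $2G_2$ involving $x$ is

$$H=\sum_{a\in I}b_a^2/\ell_a^0,$$

which is admissible on $Q$. If $H$ were not constant, (4.1) would hold with $h=2$, contrary to Lemma 4. So $H$ is constant.

Its Hessian in $m'$ is $2\sum_{a\in I}b_a^2(d\ell_a^0)^2/(\ell_a^0)^3$. Hence $b_a=0$ for all $a\in I$. The atoms in $I$ therefore depend only on $m'$, and all others only on $(m'',r)$. So $P$ is decomposable. ∎

### 4.2. Holonomy groups

We use two standard facts ([8], Chapter II). On a simply connected manifold the holonomy group is a connected Lie subgroup of the linear group. Its Lie algebras at the various points contain the curvature operators and correspond to each other under parallel displacement.

**Theorem 2.** *Let $P$ be a finite exponential or mixture family, decomposed as in (2.6). The holonomy group of the α-connection, on $P$ or on any nonempty connected open subset, is*

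$$\begin{cases}\{1\},&\alpha=\pm1,\\ SO(n_1)\times\dots\times SO(n_k),&\alpha=0,\\ SL(n_1,\mathbb R)\times\dots\times SL(n_k,\mathbb R),&\alpha\ne0,\pm1,\end{cases}$$

*acting in the standard way on $T_1\oplus\dots\oplus T_k$.*

*Proof.* The case $\alpha=\pm1$ is the known flatness. On each factor, $\nabla^\alpha$ preserves the volume form $(\det g)^{(1-\alpha)/2}d\theta$, and $\nabla^0$ also preserves $g$. So the holonomy group is contained in the stated group. For the reverse inclusion it suffices to consider a ball in an indecomposable family of dimension $n\ge2$.

Let $\alpha\ne\pm1$, and let $\mathfrak h(\theta)$ be the holonomy algebra. By (2.4), Theorem 1 and continuity,

$$\mathfrak{so}(T_\theta)\subset\mathfrak h(\theta)\subset\mathfrak{sl}(T_\theta)$$

at every point. The traceless symmetric matrices form an irreducible real $\mathfrak{so}(n)$-module. Hence one of the two inclusions is an equality, and it is the same one at all points.

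Suppose that $\mathfrak h=\mathfrak{so}$. Then parallel displacement preserves $g$ up to a scalar, so $\nabla^\alpha g=\omega\otimes g$ for a 1-form ω. By (2.3) this tensor is totally symmetric. For $n\ge2$ this forces $\omega=0$, and thus $\alpha C=0$. Since $R\not\equiv0$, we get $\alpha=0$. ∎

**Corollary of Theorem 2.** *For a finite exponential or mixture family the following hold.*

*1) The Fisher metric is a nontrivial Riemannian product on some open set if and only if the family is decomposable.*

*2) If the Fisher metric is locally symmetric, every indecomposable factor of dimension at least two has constant curvature.*

*3) For $\alpha\ne0,\pm1$, the α-connection locally preserves a pseudo-Riemannian metric if and only if all $n_i=1$.*

*Proof.* Statement 1) holds because $SO(n)$ acts irreducibly. For 2), a parallel curvature tensor is invariant under holonomy, and $SO(n_i)$ is transitive on 2-planes in $T_i$. For 3), if $n_i\ge2$, a symmetric form invariant under $SL(T_i)$ has $T_i$ in its radical. If all $n_i=1$, the connection is flat. ∎

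*Example 1.* Consider a hierarchical log-linear model for finitely many variables, each with finitely many and at least two levels, without structural zeros. Its log-densities span, together with the constants, a space $\mathcal V=\sum\mathcal A_c$. Here $\mathcal A_c$ is the algebra of functions of the variables in a generating class $c$. We claim that the indecomposable factors correspond to the connected components of the interaction graph.

Distinct components are clearly independent. Conversely, a splitting gives $\mathcal V=\mathcal V'+\mathcal V''$, where $\mathcal V'$ and $\mathcal V''$ consist of the affine functions of two independent statistics. If $f=f'+f''$ and $f^2\in\mathcal V$, then $f'f''$ is a sum of a function of each statistic. So $f'$ or $f''$ is constant. Thus the linear space $\mathcal A_c$ lies in $\mathcal V'\cup\mathcal V''$, and hence in one of the two. Generating classes with a common variable lie in the same one, which proves the claim.

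For instance, the Ising model on a connected graph with $v$ vertices and $e$ edges, with all fields and couplings free, has holonomy $SO(v+e)$ for $\alpha=0$ and $SL(v+e,\mathbb R)$ for $\alpha\ne0,\pm1$.

### 4.3. Skewness and independence

**Theorem 3.** *Let $P$ be a finite exponential or mixture family, decomposed as in (2.6). For almost every θ, the only subspaces $V\subset T_\theta$ with $C(V,V^\perp,\cdot)=0$ are sums of some of the $T_i$.*

*In particular, a finite exponential family has a null set of parameters outside which the following holds for all linear coordinate splittings $a=(a',a'')$ at once. If $a'$ and $a''$ are uncorrelated under $p(\cdot,\theta)$ and their mixed third cumulants vanish, then they are independent.*

*Proof.* Choose θ so that Theorem 1 applies and $\tau_i\ne0$ on every one-dimensional factor. The condition on $V$ says that it is invariant under all $K_X$. It is then invariant under $\mathfrak k(\theta)$. So it is a sum of some $T_i$ with $n_i\ge2$ and a subspace of the sum of the one-dimensional factors. For a one-dimensional factor, $K_{\partial_i}$ is $\tau_i$ times the projection onto $T_i$. Hence the last subspace is also a sum of some $T_i$.

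The second statement follows because, in an exponential family, $g$ and $C$ are the second and third cumulants of $a$. ∎

For a splitting fixed in advance, the second statement would follow from analyticity alone. The theorem allows the splitting to be chosen after θ, as it is when one block-diagonalizes the skewness tensor.

### 4.4. Recovering a family from one α-connection

The $\pm1$-connections, being flat, locally retain only the dimension of a family. For $\alpha\ne0,\pm1$ much more is retained.

**Theorem 4.** *Let $P,P'$ be finite exponential or mixture families, with $P$ indecomposable of dimension at least two. Let $\alpha\ne0,\pm1$. Suppose that a diffeomorphism $f$ between nonempty connected open subsets of $P$ and $P'$ carries the α-connection to the α-connection. Then $f$ is affine in the coordinates θ, and*

$$\psi'\circ f=c\,\psi+(\text{an affine function}),\qquad c>0. \tag{4.2}$$

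*If both families are exponential, then $c=k/l$ for positive integers $k,l$. In that case, the sum of $k$ independent observations from $P$ and the sum of $l$ from $P'$ define the same family, up to an invertible affine map of the sample space.*

*Proof.* Put $\tilde g=f^*g'$. By (2.4), the operators $R(X,Y)$ of $P$ are skew for $\tilde g$ as well as for $g$. By Theorem 1 and continuity, $\tilde g=cg$ for a positive function $c$. Both $\nabla^\alpha g$ and $\nabla^\alpha\tilde g$ are totally symmetric. Hence so is $dc\otimes g$, and $c$ is constant.

Thus $f$ preserves $\nabla^0$ as well as $\nabla^\alpha$. Since $\alpha\ne0$, it preserves $K$ and $\nabla^1=D$ by (2.3). So $f$ is affine, and $\tilde g=cg$ gives (4.2). By analyticity, (4.2) holds on all of $\mathbb R^n$.

In the exponential case, restrict (4.2) to a line. There $L$ is a sum of at least two distinct exponentials, so it has a complex zero by Hadamard's factorization theorem. Comparing residues of logarithmic derivatives at this zero shows that $c$ is rational. Multiplying (4.2) by $l$ then equates the cumulant functions of the two sums, up to an affine map. ∎

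## 5. Remarks on Infinite Sample Spaces

The word "almost" cannot be removed from Theorems 1 and 3. If the weights in (2.1) are centrally symmetric, then $C=0$ at $\theta=0$. Finiteness cannot simply be dropped either.

*Example 2.* Let $N_0,N_1,N_2$ be independent Poisson variables of mean 1. The exponential family generated by $(N_0+N_1+N_2,\ N_1+2N_2)$ has, up to a constant, the potential

$$\psi=e^{\theta^1}\bigl(1+e^{\theta^2}+e^{2\theta^2}\bigr).$$

It is indecomposable, because the exponents $(1,0),(1,1),(1,2)$ do not lie on two lines through the origin. But $K_{\partial_1}$ is the identity, so all $K_X$ commute. The family is therefore α-flat for every α, and its skewness tensor splits orthogonally at every point. The conclusions of Theorems 1–4 all fail for this family on a countable sample space. Flatness arises here as it does for homogeneous functions of two variables (cf. Totaro [16]).

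*Example 3.* The Wishart family on symmetric matrices of order $m\ge2$, with fixed degrees of freedom, has $\psi=-c\log\det(-\theta)$. It is indecomposable, because the determinant is an irreducible polynomial. Its Fisher metric is nevertheless that of the product $\mathbb R\times SL(m,\mathbb R)/SO(m)$.

The proof uses finiteness to obtain the discrete expansion (3.1), and again in Lemma 4, where the facets enclose the whole family. We do not know whether Theorem 1 holds for every exponential family with a bounded sufficient statistic.

## 6. Conclusion

For exponential and mixture families on a finite sample space, the holonomy groups of all α-connections are determined by the dimensions of the indecomposable factors. Apart from flatness at $\alpha=\pm1$, the only restrictions are the preservation of each factor, of its volume form and, at $\alpha=0$, of its metric. The curvature at one generic point already generates all rotations of each factor. The corresponding questions for bounded continuous statistics, and for the α-families of [11] with $\alpha\ne\pm1$, are not settled here.
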